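# A short proof of the uniformly strong convergence rate of the kernel-type distribution estimator under AANA samples with a summability condition

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Wu, Wu, Yang and Wang (2025) state that the kernel-type distribution estimator has almost sure uniform error $O(h_n^2)+O(n^{-1/2}\log^{1/2}n)$ for asymptotically almost negatively associated (AANA) samples. As printed, that theorem is false: its assumptions do not even imply strong consistency. We give a short, self-contained proof of the same rate under their smoothness and kernel assumptions and one added condition, $\sum_{n\ge2}Q_n^2(n\log n)^{-3/2}<\infty$, where $Q_n$ is the sum of the first $n$ AANA coefficients. For nonincreasing coefficients, this condition is also necessary for the rate to hold for all admissible samples and bandwidths. The rates for the density and hazard rate estimators are recovered under the same added condition.

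**KEYWORDS**

Kernel-type distribution estimator; uniformly strong consistency; AANA sequences; maximal inequality

## 1. Introduction

Suppose that $X_1,X_2,\ldots$ share a distribution function (d.f.) $F$ with density $f$. Two standard estimators of $F$ are the empirical d.f. and its smoothed version, studied by Yamato (1973):

$$F_n(x)=\frac1n\sum_{i=1}^nI(X_i\le x),\qquad \widehat F_n(x)=\frac1n\sum_{i=1}^nK\Big(\frac{x-X_i}{h_n}\Big),\qquad x\in\mathbb R.$$

Here $K$ is a given d.f. and $h_n>0$ is the bandwidth. We write $\|\cdot\|$ for the supremum norm on $\mathbb R$, and put $D_n=\|F_n-F\|$.

Uniform strong convergence has been studied under several kinds of dependence. Cai and Roussas (1992) treated $\widehat F_n$ for $\alpha$-mixing samples, and Yang (2003) gave a rate for $D_n$ for negatively associated (NA) samples. Ba et al. (2026) treated $m$-linearly extended negative quadrant dependent samples by means of a Bernstein-type inequality. Our subject is the following relaxation of NA, due to Chandra and Ghosal (1996).

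**Definition 1.1:** The sequence $\{X_n,n\ge1\}$ is AANA with coefficients $q(n)\ge0$ if $q(n)\to0$ and

$$\operatorname{Cov}[g(X_n),G(X_{n+1},\ldots,X_{n+m})]\le q(n)\{\operatorname{Var}g(X_n)\operatorname{Var}G(X_{n+1},\ldots,X_{n+m})\}^{1/2}$$

whenever $n,m\ge1$, the functions $g,G$ are coordinatewise nondecreasing, and both variances are finite.

Negating both functions gives the same inequality when both are nonincreasing.

The main result of Wu et al. (2025), their Theorem 3.1, asserts under smoothness and kernel assumptions that AANA samples satisfy

$$\|\widehat F_n-F\|=O(h_n^2)+O(n^{-1/2}\log^{1/2}n)\quad\text{a.s.}\tag{1}$$

No rate of decay is imposed on $q(n)$. All the probabilistic work is in their Lemma A.1, which asserts that $D_n=O(n^{-1/2}\log^{1/2}n)$ a.s. and is attributed to Wu and Wang (2019). Our comments on this lemma concern only the form quoted by Wu et al. (2025).

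In this generality both the lemma and the theorem are false, so no proof of the printed statement is possible. We prove (1) under the added condition (A4) below, and show that (A4) is exactly what the theorem needs when $q$ is nonincreasing. The proof quotes no exponential, moment or maximal inequality. It applies Definition 1.1 to one test function, which is exponential on the negative half-line and quadratic on the positive half-line.

The closest earlier argument is the $L^2$ maximal inequality of Chandra and Ghosal (1996), which follows Matuła (1992) in running a backward recursion on maxima of partial sums. Shao (2000) used such a recursion with general convex functions for NA variables. We borrow the recursion, add a drift and change the test function. The resulting bound has the exponential-plus-polynomial form of Fuk and Nagaev (1971). Dedecker et al. (2023) also obtain bounds of that form under dependence from convex test functions of polynomial growth. The passage from $F_n$ to the kernel estimators is standard and follows Wu et al. (2025).

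Section 2 lists the assumptions, Section 3 states the rates, Section 4 gives the counterexamples, and Section 5 concludes. The proofs are in the Appendix, where Lemma A.1 and Section A.1 form the entire proof of the main theorem.

## 2. Basic assumptions

Put $Q_n=\sum_{i=1}^nq(i)$.

**Assumptions:**

- **(A1)** (i) $\{X_n,n\ge1\}$ is AANA with coefficients $q(n)$, and each $X_n$ has d.f. $F$ and density $f=F'$. (ii) $\|f\|<\infty$. (iii) $F''$ exists and $\|F''\|<\infty$.
- **(A2)** (i) $K$ is a d.f. with density $k$. (ii) $\int uk(u)\,du=0$ and $\mu_2:=\int u^2k(u)\,du<\infty$. (iii) $k'$ exists and $\int|k'(u)|\,du<\infty$.
- **(A3)** $h_n>0$ and $h_n\to0$.
- **(A4)** $\displaystyle\sum_{n\ge2}\frac{Q_n^2}{(n\log n)^{3/2}}<\infty$.

**Remark 2.1:** Assumptions (A1)–(A3) are those of Wu et al. (2025), so only (A4) needs comment.

(C1) It holds whenever $Q_n=O(n^{1/4})$. This covers NA samples, all summable coefficients, and $q(n)=O(n^{-3/4})$. It also covers every model simulated by Wu et al. (2025), since there $q(n)=O(1/n)$.

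(C2) It is no restriction for strictly stationary samples. For these, the inequality of Definition 1.1 at index $n$ also holds with $q(l)$ in place of $q(n)$, for every $l$. Hence one may take $q\equiv0$.

(C3) Since $Q_n$ is nondecreasing, grouping the terms into dyadic blocks shows that (A4) is equivalent to

$$\sum_{j\ge1}Q_{2^j}^2\,2^{-j/2}j^{-3/2}<\infty.\tag{2}$$

## 3. Main results

We begin with the distribution estimator.

**Theorem 3.1:** *Under* (A1), (A2)(i)(ii), (A3) *and* (A4),

$$\sup_{x\in\mathbb R}|\widehat F_n(x)-F(x)|=O(h_n^2)+O(n^{-1/2}\log^{1/2}n)\quad\text{a.s.}$$

*More precisely, almost surely, for all sufficiently large $n$,*

$$\|\widehat F_n-F\|\le\tfrac12\mu_2\|F''\|h_n^2+16\,n^{-1/2}\log^{1/2}n.$$

**Remark 3.1:** Without (A4), the same proof shows that $\|\widehat F_n-F\|\to0$ in probability and that

$$\|\widehat F_n-F\|=O(h_n^2)+O(n^{-1/2}\log^{1/2}n)+O\big((Q_{2n}/n)^{2/3}\log^{1/2}n\big)\quad\text{a.s.}\tag{3}$$

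We turn to the two applications considered by Wu et al. (2025). The density $f$ and the hazard rate $r=f/(1-F)$ are estimated by

$$\hat f_n(x)=\frac1{nh_n}\sum_{i=1}^nk\Big(\frac{x-X_i}{h_n}\Big),\qquad \hat r_n(x)=\frac{\hat f_n(x)}{1-\widehat F_n(x)}.$$

**Theorem 3.2:** *If* (A1)–(A4) *hold and $n^{-1}h_n^{-2}\log n\to0$, then*

$$\|\hat f_n-f\|=O(h_n)+O(n^{-1/2}h_n^{-1}\log^{1/2}n)\quad\text{a.s.}$$

**Theorem 3.3:** *Under the assumptions of Theorem* 3.2, *for every interval $[c,d]$ with $F(d)<1$,*

$$\sup_{x\in[c,d]}|\hat r_n(x)-r(x)|=O(h_n)+O(n^{-1/2}h_n^{-1}\log^{1/2}n)\quad\text{a.s.}$$

**Remark 3.2:** The choice $h_n=n^{-1/4}\log^{1/4}n$ gives the rate $n^{-1/2}\log^{1/2}n$ in Theorem 3.1, and the rate $n^{-1/4}\log^{1/4}n$ in Theorems 3.2 and 3.3.

## 4. Counterexamples

The first result shows that (A4) cannot be omitted. Let $\Phi$ be the standard normal d.f.

**Theorem 4.1:** *There is a sequence satisfying* (A1), *with $F=\Phi$ and $q(n)=O(\log^{-1/2}n)$, such that for every d.f. $K$ and every bandwidth satisfying* (A3),

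$$\limsup_{n\to\infty}D_n\ge\frac1{20}\qquad\text{and}\qquad\limsup_{n\to\infty}\|\widehat F_n-F\|\ge\frac1{20}\quad\text{a.s.}$$

The second shows that (A4) cannot be weakened for nonincreasing coefficients.

**Theorem 4.2:** *Let $q(n)$ be any nonincreasing sequence that tends to zero and violates* (A4). *There is a sequence satisfying* (A1) *with these coefficients and $F=\Phi$ such that, for $h_n=1/n$ and every kernel satisfying* (A2)(i)(ii),

$$\limsup_{n\to\infty}\,(n/\log n)^{1/2}\|\widehat F_n-F\|=\infty\quad\text{a.s.}$$

**Remark 4.1:** For $q(n)=n^{-\alpha}$ with $\alpha>0$, the rate (1) therefore holds for all admissible samples and bandwidths if and only if $\alpha\ge3/4$. In particular, the familiar condition $\sum q^2(n)<\infty$ is not enough. We do not claim that (A4) is necessary for non-monotone coefficients, or for each individual bandwidth sequence.

## 5. Conclusion

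Under (A4), the rates stated by Wu et al. (2025) follow from the definition of AANA by a single recursion, with no further restriction on the distribution, kernel or bandwidth. Without a condition on the coefficients, strong consistency can fail. For nonincreasing coefficients, (A4) is the exact condition under which their main theorem holds. We have not determined the exact condition for a prescribed bandwidth such as $n^{-1/4}\log^{1/4}n$.

## Appendix. Proofs of Theorems 3.1–3.3, 4.1 and 4.2

**Lemma A.1:** *Let $\{X_n,n\ge1\}$ be AANA with a common continuous d.f. $F$. For all $n\ge1$ and $\lambda>0$,*

$$P\Big(\max_{1\le m\le n}mD_m>4n\lambda\Big)\le\frac{8n}{\lambda}e^{-n\lambda^2}+\frac{8Q_n^2}{n^2\lambda^3}.$$

**Proof:** Since $D_m\le1$, we may assume $\lambda<1/4$. Define

$$\psi(s)=e^s\quad(s\le0),\qquad\psi(s)=1+s+s^2/2\quad(s>0).$$

Both $\psi$ and $\psi'$ are positive and increasing, and $(\psi')^2\le2\psi$. The function $w\mapsto\psi(\log w)$ is concave, because its derivative is $1$ for $0<w\le1$ and $(1+\log w)/w$ for $w>1$. Its tangent at $w=e^s$, together with $z-z^2\le\log(1+z)$, gives

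$$\psi(s+z-z^2)\le\psi\big(s+\log(1+z)\big)\le\psi(s)+z\psi'(s),\qquad s\in\mathbb R,\ |z|\le\tfrac12.\tag{4}$$

Fix $x$ and a sign, and let $Y_i=\pm[I(X_i\le x)-F(x)]$. Then $EY_i=0$ and $|Y_i|\le1$. Put $b=n\lambda^2$ and

$$W_{n+1}=-b,\qquad W_i=\max\{-b,\ W_{i+1}+\lambda Y_i-\lambda^2\}\quad(i=n,\ldots,1).$$

By (4) with $z=\lambda Y_i$,

$$\psi(W_i)\le e^{-b}+\psi(W_{i+1})+\lambda Y_i\psi'(W_{i+1}).$$

Here $Y_i$ is a bounded function of $X_i$, and $\psi'(W_{i+1})$ is a bounded function of $X_{i+1},\ldots,X_n$ (constant if $i=n$). The two are monotone in the same direction. With $u_i=E\psi(W_i)$, Definition 1.1 and $(\psi')^2\le2\psi$ therefore give

$$u_i\le e^{-b}+u_{i+1}+\lambda q(i)\sqrt{2u_{i+1}}.$$

Summing backwards from $u_{n+1}=e^{-b}$ shows that $M=\max_{i\le n+1}u_i$ satisfies

$$M\le(n+1)e^{-b}+\lambda Q_n\sqrt{2M}\le2ne^{-b}+\lambda^2Q_n^2+M/2.$$

Hence $u_1\le M\le4ne^{-b}+2\lambda^2Q_n^2$.

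For each $m\le n$, the recursion gives $W_1\ge-b+\sum_{i\le m}(\lambda Y_i-\lambda^2)$. Thus $\sum_{i\le m}Y_i>3n\lambda$ forces $W_1>b$. Since $\psi(b)\ge\max\{1,b^2/2\}$, Markov's inequality yields

$$P\Big(\max_{m\le n}\sum_{i\le m}Y_i>3n\lambda\Big)\le4ne^{-n\lambda^2}+\frac{4Q_n^2}{n^2\lambda^2}.\tag{5}$$

Finally, choose $x_l$ with $F(x_l)=l\lambda$ for each integer $l$ with $0<l<1/\lambda$. By monotonicity, $D_m\le\lambda+\max_l|F_m(x_l)-F(x_l)|$. Summing (5) over these points and both signs proves the lemma. ∎

### A.1 Proof of Theorem 3.1

Take $\lambda=\lambda_n=2(\log n/n)^{1/2}$ in Lemma A.1. The bound becomes

$$4n^{-5/2}\log^{-1/2}n+Q_n^2\,n^{-1/2}\log^{-3/2}n,$$

which is summable along $n=2^j$ by (2). By the Borel–Cantelli lemma, almost surely, for all large $n=2^j$ and all $m\in(n/2,n]$,

$$D_m\le8\lambda_n\le16(\log m/m)^{1/2}.\tag{6}$$

Since $K((x-X_i)/h_n)=\int I(X_i\le x-h_nu)k(u)\,du$, we have $\widehat F_n(x)=\int F_n(x-h_nu)k(u)\,du$. By (A2)(ii) and Taylor's formula,

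$$|\widehat F_n(x)-F(x)|\le D_n+\Big|\int[F(x-h_nu)-F(x)+h_nuf(x)]k(u)\,du\Big|\le D_n+\tfrac12\mu_2\|F''\|h_n^2.\tag{7}$$

The theorem follows from (6) and (7). ∎

**Proof of Remark 3.1:** Since $Q_n/n\to0$, Lemma A.1 with $\lambda$ fixed gives $D_n\to0$ in probability, and (7) transfers this to $\widehat F_n$. For (3), take instead $\lambda=\lambda_n+(Q_n/n)^{2/3}\log^{1/2}n$. The bound in Lemma A.1 is then $O(\log^{-3/2}n)$, which is summable along $n=2^j$. Conclude as above, using $Q_n/n\le Q_{2m}/m$ and $\log n\le\log(2m)$ for $m\in(n/2,n]$. ∎

### A.2 Proof of Theorem 3.2

By (A2)(iii), $k$ is absolutely continuous and has a limit at $-\infty$. This limit is zero because $k$ is integrable. Hence $k(v)=\int_{-\infty}^vk'(u)\,du$, and

$$\hat f_n(x)=h_n^{-1}\int F_n(x-h_nu)k'(u)\,du.$$

It follows that $\|\hat f_n-E\hat f_n\|\le h_n^{-1}D_n\int|k'(u)|\,du$. Also,

$$|E\hat f_n(x)-f(x)|\le\int|f(x-h_nu)-f(x)|k(u)\,du\le\|F''\|\mu_2^{1/2}h_n.$$

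Now apply (6). ∎

### A.3 Proof of Theorem 3.3

On $[c,d]$ we have $r\le\|f\|/(1-F(d))$. By Theorem 3.1, almost surely $1-\widehat F_n\ge(1-F(d))/2$ on $[c,d]$ for all large $n$. The result follows from Theorems 3.1 and 3.2 and the identity

$$\hat r_n-r=\frac{(\hat f_n-f)+r(\widehat F_n-F)}{1-\widehat F_n}.\qquad∎$$

### A.4 Proof of Theorem 4.1

Both counterexamples use the following observation. Suppose that the $X_i$ are conditionally independent given a $\sigma$-field $\mathcal G$. For a square-integrable function $G$ of the variables after $X_i$, we then have $\operatorname{Cov}[g(X_i),G]=\operatorname{Cov}[E(g(X_i)\mid\mathcal G),G]$. By the Cauchy–Schwarz inequality, the inequality in Definition 1.1 holds provided that

$$\operatorname{Var}E(g(X_i)\mid\mathcal G)\le q^2(i)\operatorname{Var}g(X_i)\tag{8}$$

for all $i$ and all nondecreasing $g$ with $Eg^2(X_i)<\infty$.

Let $Z_1,Z_2,\ldots,\eta_1,\eta_2,\ldots$ be independent, with $Z_i\sim N(0,1)$ and

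$$P(\eta_j=1)=P(\eta_j=-1)=\frac1{2j},\qquad P(\eta_j=0)=1-\frac1j.$$

For $4^{j-1}\le i<4^j$, set $X_i=Z_i$ if $\eta_j=0$, and $X_i=\eta_j|Z_i|$ otherwise. The $X_i$ are standard normal, and are conditionally independent given $\mathcal G=\sigma(\eta_1,\eta_2,\ldots)$. If $Eg(X_i)=0$, then

$$\operatorname{Var}E(g(X_i)\mid\mathcal G)=\frac{[Eg(|Z_i|)]^2+[Eg(-|Z_i|)]^2}{2j}\le\frac{Eg^2(Z_i)}j.$$

So (8) holds with $q(i)=j^{-1/2}=O(\log^{-1/2}i)$, and (A1) is satisfied.

By the second Borel–Cantelli lemma, almost surely $\eta_j=1$ for infinitely many $j$. For such $j$ and $n=4^j-1$, at least three quarters of $X_1,\ldots,X_n$ are nonnegative. Along these $n$,

$$F_n(-\tfrac12)\le\tfrac14,\qquad\widehat F_n(-\tfrac12)\le\tfrac14+K\Big(-\frac1{2h_n}\Big)=\tfrac14+o(1).$$

Both claims follow, since $\Phi(-1/2)>3/10$. ∎

### A.5 Proof of Theorem 4.2

*Choice of parameters.* Write $q_j=q(2^j)$, and let $C$ denote absolute constants. Monotonicity and the Cauchy–Schwarz inequality give

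$$Q_{2^j}^2\le\Big(\sum_{l=0}^j2^lq_l\Big)^2\le C2^{j/4}\sum_{l=0}^j2^{7l/4}q_l^2.$$

Interchanging the order of summation, we obtain

$$\sum_{j\ge1}Q_{2^j}^2\,2^{-j/2}j^{-3/2}\le Cq_0^2+C\sum_{l\ge1}q_l^2(2^l/l)^{3/2}.$$

Since (2) fails, the last series diverges. Choose positive $\varepsilon_j\to0$ so slowly that $\sum_j\varepsilon_j^3q_j^2(2^j/j)^{3/2}=\infty$, and put

$$m_j=\lceil\varepsilon_j(2^j/j)^{1/2}\rceil,\qquad p_j=\min\{1,q_j^2m_j^3\},\qquad w_j=\frac1{4m_j}.$$

Then $\sum_jp_j=\infty$ and $w_j(2^j/j)^{1/2}\to\infty$.

*Construction.* Let $V_1,V_2,\ldots$ be independent and uniform on $(0,1)$. For each $j\ge1$, divide $(1/4,3/4]$ into $m_j$ equal cells. Divide each cell into two halves of length $w_j$, open on the left and closed on the right.

Independently over $j$, and independently of the $V_i$, select nothing with probability $1-p_j$. Otherwise select one of the $2m_j$ halves uniformly at random and call it $H_j$. Let $\mathcal G$ be generated by these selections.

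Set $U_1=V_1$. For $2^{j-1}<i\le2^j$, set $U_i=V_i$ unless a half $H_j$ was selected and $V_i\in H_j$. In that case let $U_i=V_i\pm w_j$ be the corresponding point in the other half of the same cell.

The two halves of a cell are equally likely to be selected, so each $U_i$ is uniform. Thus the variables $X_i=\Phi^{-1}(U_i)$ are standard normal, and they are conditionally independent given $\mathcal G$.

*The AANA property.* Since $\Phi^{-1}$ is increasing, it suffices to check (8) for the $U_i$. The case $i=1$ is trivial, so let $2^{j-1}<i\le2^j$. For nondecreasing $g$, let $\Delta_l\ge0$ be its increment over the $l$th cell, and put $\Delta=\sum_l\Delta_l=g(3/4)-g(1/4)$.

A half of cell $l$ is selected with probability $p_j/m_j$, and this changes the mean of $g(U_i)$ by at most $w_j\Delta_l$. Therefore

$$\operatorname{Var}E(g(U_i)\mid\mathcal G)\le\frac{p_jw_j^2}{m_j}\sum_l\Delta_l^2\le\frac{p_j}{m_j^3}\cdot\frac{\Delta^2}{16}\le q^2(i)\frac{\Delta^2}{16}.$$

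With probability $1/8$, one of $V_1,V_2$ is below $1/4$ and the other is above $3/4$. Hence $\operatorname{Var}g(U_i)=\frac12E[g(V_1)-g(V_2)]^2\ge\Delta^2/16$, which proves (8).

*Failure of the rate.* Since $\sum_jp_j=\infty$, almost surely a half $H_j$ is selected for infinitely many $j$. For such $j$ and $n=2^j$, no $U_i$ with $n/2<i\le n$ lies in $H_j$. Thus

$$n(w_j-2D_n)\le\#\{i\le n:U_i\in H_j\}=\#\{i\le n/2:U_i\in H_j\}\le\frac n2(w_j+2D_{n/2}).$$

This gives $\max\{D_n,D_{n/2}\}\ge w_j/6$, and so

$$\limsup_{n\to\infty}\,(n/\log n)^{1/2}D_n=\infty\quad\text{a.s.}\tag{9}$$

By Chebyshev's inequality, both $K(-\sqrt n)$ and $1-K(\sqrt n)$ are at most $\mu_2/n$. With $h_n=1/n$, it follows that for every $x$,

$$\widehat F_n(x-n^{-1/2})-\mu_2/n\le F_n(x)\le\widehat F_n(x+n^{-1/2})+\mu_2/n.$$

Since $\|\Phi'\|\le1$, we get $D_n\le\|\widehat F_n-F\|+n^{-1/2}+\mu_2/n$. Together with (9), this proves the theorem. ∎
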